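\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}

\newcommand{\cms}{\textnormal{\textsc{cms}}}
\newcommand{\sat}{\textnormal{\textsc{sat}}}
\newcommand{\cnfsat}{\textnormal{\textsc{cnf-sat}}}
\newcommand{\maxsat}{\textnormal{\textsc{max-sat}}}
\newcommand{\clique}{\textnormal{\textsc{clique}}}

\title{A Short Proof that Conditional Minisum\\
Approval Voting Is as Hard as Max-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amanatidis, Lampis, Markakis and Papasotiropoulos proved that computing the
Conditional Minisum Approval Voting Rule in time $d^{(1-\epsilon)m}$, up to
polynomial factors, would falsify the Strong Exponential Time Hypothesis. Here
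$m$ is the number of issues, $d$ is the largest domain size, and $\epsilon>0$
is fixed. We first give a proof of this theorem that consists of one ballot and
one counting identity. It uses only binary issues, and its conclusion is
stronger: the same saving in the exponent carries over to \maxsat\ with clauses
of arbitrary width. We then prove a converse, so that a constant-factor saving
in the exponent is possible for the voting rule if and only if it is possible
for \maxsat.
\end{abstract}

\section{Introduction}

Voters often have a fallback plan. Greta, voting on the budget of her town,
approves a new library. If the library is rejected she approves a park, and if
both are rejected she approves a swimming pool. Whenever at least one of these
projects is funded, exactly one of her three wishes comes true; otherwise none
does. The Conditional Approval Framework of Barrot and Lang~\cite{bl16} lets her
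cast precisely this ballot. We will see that an electorate of voters like Greta
is enough to encode any CNF formula.

The utilitarian rule of the framework is the \emph{Conditional Minisum Approval
Voting Rule} (\cms). Barrot and Lang~\cite{bl16} showed that it is NP-hard.
Markakis and Papasotiropoulos gave approximation algorithms for restricted
ballots~\cite{mp20} and related exact computation to constraint satisfaction
and treewidth~\cite{mp21}, while Brill et al.~\cite{bmpp} studied proportional
rules for the same ballots. Amanatidis, Lampis, Markakis and
Papasotiropoulos~\cite{almp} then asked whether one can do much better than
inspecting every outcome. Their main lower bound \cite[Theorem~1]{almp} states
that an algorithm running in time $d^{(1-\epsilon)m}\cdot|P|^{O(1)}$, on
profiles $P$ with $m$ issues of at most $d$ alternatives each, would falsify
the Strong Exponential Time Hypothesis (SETH)~\cite{ip01}. Their proof groups
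the variables of a $k$-CNF formula into blocks, builds a profile of exponential
size, and balances this size against the assumed saving.

There is now an additional reason to revisit that proof. Recent manuscripts
report subexponential algorithms for $k$-\sat\ for every fixed $k$
(see~\cite{openai} and the account in~\cite{afterETH}). This would refute both
the SETH and the Exponential Time Hypothesis (ETH). The implication
of~\cite{almp} would then hold simply because its conclusion does, and would no
longer be evidence that \cms\ is hard. The corresponding hypothesis for clauses
of \emph{unbounded} width~\cite{cdl16} is not settled by these
algorithms~\cite{mit26}, but the proof in~\cite{almp}, as written, needs the
width to be a constant. None of our arguments uses the reported algorithms.

\subsection{Our Contribution}

Our main contribution (Theorem~\ref{thm:main}) is a short, self-contained proof
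of \cite[Theorem~1]{almp}. The reduction runs in polynomial time, has no
parameters, and applies to clauses of any width. It turns a
$d^{(1-\epsilon)m}\cdot|P|^{O(1)}$-time algorithm for \cms\ into a
$2^{(1-\epsilon)\nu}\cdot|\phi|^{O(1)}$-time algorithm for \maxsat\ on
arbitrary CNF formulas $\phi$ with $\nu$ variables.

We add two complements, on which the main proof does not depend.
Theorem~\ref{thm:clique} derives the other two running-time lower bounds
of~\cite{almp}, which assume the ETH, from a single reduction, and removes a
logarithmic loss from one of them. Theorem~\ref{thm:converse} shows that a
constant-factor saving in the exponent for \maxsat\ would give one for \cms.
Hence the assumption behind our lower bound is also necessary.

Our ingredients are not new. Representing variables by issues and constraints
by voters goes back to~\cite{bl16,mp21}, for constraints on two variables. Those
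reductions and the one in~\cite{almp} list all satisfying combinations of a
constraint. We instead split a clause according to its first true literal. This
is a folklore device, which appears in \maxsat\ resolution~\cite{blm07,lhg08}
and in K\"ugel's encoding of \textsc{min-sat} as \maxsat~\cite{kugel}. Our
observation is that the pieces of this splitting form a conditional ballot, and
that no grouping of variables is needed.

\section{Preliminaries}

We use the model of~\cite{bl16,almp}. There are $n$ voters and $m$ issues
$I_1,\dots,I_m$. Issue $I_j$ has a finite nonempty \emph{domain} $D_j$ of
alternatives, and $d:=\max_j|D_j|$. An \emph{outcome} is a tuple
$r\in D_1\times\dots\times D_m$.

\subsection{Voting Format}

\begin{definition}
A \emph{conditional approval ballot} consists of a loopless directed graph on
the issues, called the voter's \emph{dependency graph}, and a set of
\emph{statements} $\{p:A\}$ for each issue $I_j$. The \emph{premise} $p$
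specifies one alternative for each in-neighbor of $I_j$, and $A\subseteq D_j$.
\end{definition}

We write $\{p:a\}$ when $A=\{a\}$. If $I_j$ has no in-neighbors, the premise is
empty, we omit it, and we call the vote \emph{unconditional}. As
in~\cite[Section~2.1]{almp}, a ballot need not mention every possible premise.
A \emph{profile} $P$ lists the domains and the ballots, and $|P|$ is its length.
The largest in-degree in any dependency graph is denoted by $\Delta$.

\subsection{Voting Rule}

\begin{definition}
A voter is \emph{satisfied} with $I_j$ under an outcome $r$ if she has a
statement $\{p:A\}$ for $I_j$ such that $r$ agrees with $p$ and $r_j\in A$. The
\emph{dissatisfaction} $\delta_i(r)$ of voter $i$ is the number of issues with
which she is not satisfied.
\end{definition}

The rule selects an outcome of least total dissatisfaction, which leads to the
following problem.

\begin{center}
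\begin{tabular}{lp{0.72\textwidth}}
\toprule
\multicolumn{2}{c}{\textsc{conditional minisum approval voting rule} (\cms)}\\
\midrule
\textbf{Given:} & A profile $P$ and an integer $s$.\\
\textbf{Output:} & An outcome $r$ with $\sum_i\delta_i(r)\le s$, or a report
that none exists.\\
\bottomrule
\end{tabular}
\end{center}

We allow issues that are isolated in every dependency graph. Excluding them, as
is done in~\cite{almp}, makes no difference, since they can be decided
separately in polynomial time and then deleted.

In \maxsat\ we are given a CNF formula $\phi$ on $\nu$ listed variables,
possibly with repeated clauses, and an integer $t$. The task is to find an
assignment that satisfies at least $t$ clauses, or to report that none exists.
\cnfsat\ is the case in which $t$ is the number of clauses, and $k$-\sat\ is its
restriction to clauses of at most $k$ literals. We may assume that no variable
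occurs twice in a clause: repeated literals can be dropped, and a tautological
clause can be deleted while lowering $t$ by one. The SETH is the statement that
for every $\epsilon>0$ there is a $k$ for which $k$-\sat\ has no
$2^{(1-\epsilon)\nu}\cdot|\phi|^{O(1)}$-time algorithm. Since decreasing
$\epsilon$ only relaxes a time bound, we always take $\epsilon<1$.

\section{Intractability Results}

The benchmark is the algorithm that evaluates every outcome.

\begin{observation}
\cms\ can be solved in time $d^m\cdot|P|^{O(1)}$.
\end{observation}

The following theorem contains \cite[Theorem~1]{almp}. Its proof gives every
clause a voter who behaves like Greta.

\begin{theorem}\label{thm:main}
Suppose that, for some $\epsilon\in(0,1)$, \cms\ can be solved in time
$d^{(1-\epsilon)m}\cdot|P|^{O(1)}$. Then \maxsat, with clauses of arbitrary
width, can be solved in time $2^{(1-\epsilon)\nu}\cdot|\phi|^{O(1)}$, and in
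particular the SETH is false. It suffices that the algorithm works on profiles
with binary issues, acyclic dependency graphs, and one statement per voter and
issue.
\end{theorem}

\begin{proof}
Let $(\phi,t)$ be an instance of \maxsat. Each variable $x$ becomes an issue
with domain $\{x,\bar x\}$, so outcomes are truth assignments. Each clause
$\ell_1\vee\dots\vee\ell_w$ becomes a voter. She makes the issue of $\ell_j$
depend on the issues of $\ell_1,\dots,\ell_{j-1}$, casts the $w$ statements
\[
\{\ell_1\},\qquad
\{\bar\ell_1:\ell_2\},\qquad
\{\bar\ell_1\bar\ell_2:\ell_3\},\qquad\dots,\qquad
\{\bar\ell_1\cdots\bar\ell_{w-1}:\ell_w\},
\]
and unconditionally approves both alternatives of every other issue.

This voter is satisfied with the issue of $\ell_j$ exactly when $\ell_j$ is the
first true literal of her clause. Her dissatisfaction is therefore $w-1$ if the
clause is true, and $w$ if it is false. If $L$ is the total number of literal
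occurrences in $\phi$, then every outcome $r$ has
\[
\sum_i\delta_i(r)\;=\;L-\#\{\text{clauses satisfied by }r\}.
\]
Hence solving \cms\ with $s=L-t$ solves $(\phi,t)$. The profile has the stated
form, is built in polynomial time, and has $d=2$ and $m=\nu$, so this takes time
$2^{(1-\epsilon)\nu}\cdot|\phi|^{O(1)}$. As $k$-\sat\ is a special case of
\maxsat\ for every $k$, the SETH is false.
\end{proof}

It is worth recording which steps have disappeared. The proof in~\cite{almp}
splits the variables into $\lceil 3kc/\epsilon\rceil$ blocks, where $|P|^c$ is
the polynomial factor of the assumed algorithm. Each block becomes an issue with
exponentially many alternatives, and each clause is tabulated over the blocks
that it meets. After checking both directions of the reduction, one must bound
$|P|^c$ by $2^{\epsilon\nu/2}$, which uses up half of the saving. Our proof has
no blocks, no tables and no such estimate, and the displayed identity gives both
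directions at once. Removing only the blocks would already be enough for fixed
$k$, at the price of $2^{k-1}$ statements per clause. Removing the tables as
well is what allows arbitrary width.

The two proofs produce different hard instances. Those of~\cite{almp} have $s=0$
and few issues with huge domains. These features are not part of the statement
of their theorem, and our instances, which have binary issues and short ballots,
do not share them. We also note that our conclusion about the SETH does not
depend on how ballots are stored. If every omitted premise had to be listed with
an empty approval set, a $k$-CNF formula would still give a profile of size
$2^k\cdot|\phi|^{O(1)}$.

The in-degrees in Theorem~\ref{thm:main} grow with the width of the clauses. For
small in-degree, and assuming the ETH, \cite[Theorems~2 and~3]{almp} exclude
time $f(m)\,d^{o(m)}\cdot|P|^{O(1)}$ when the dependencies of each voter form an
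in-star on three vertices, and time $d^{o(m/\log m)}\cdot|P|^{O(1)}$ when they
form an out-star on three vertices. Both bounds follow, without the logarithm,
by applying the encoding of binary constraints from~\cite{mp21} to $k$-\clique.
For this we use the theorem of Chen et al.~\cite{chkx} (see
also~\cite[Chapter~14]{book}): if $k$-\clique\ on $N$-vertex graphs can be
decided in time $f(k)\,N^{o(k)}$ for a computable function $f$, then the ETH is
false.

\begin{theorem}\label{thm:clique}
Suppose that \cms\ can be solved in time $f(m)\,d^{o(m)}\cdot|P|^{O(1)}$, for a
computable function $f$, on profiles in which the dependencies of each voter
form an out-star on three vertices (so $\Delta=1$). Then $k$-\clique\ can be
decided in time $f(k)\,N^{o(k)}$, and the ETH is false. The same holds for
in-stars on three vertices (so $\Delta=2$).
\end{theorem}

\begin{proof}
Take a simple graph on a set $U$ of $N$ vertices, let $\Gamma(u)$ be the set of
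neighbors of $u$, and assume that $3\le k\le N$. Create $k$ issues, each with
domain $U$. For every pair $a<b$, add a voter who makes $I_b$ depend on $I_a$,
casts $\{u:\Gamma(u)\}$ for all $u\in U$, and unconditionally approves all
alternatives of the other issues. Her dissatisfaction is zero exactly when $r_a$
and $r_b$ are adjacent. The outcomes of total dissatisfaction $s=0$ are thus the
ordered $k$-cliques.

To obtain the required shape, each voter picks any third issue $I_c$. For an
out-star she adds the edge $(I_a,I_c)$ and replaces her vote on $I_c$ by the
statements $\{u:U\}$, $u\in U$. For an in-star she adds the edge $(I_c,I_b)$ and
repeats each statement on $I_b$ for every alternative of $I_c$. Neither change
affects her dissatisfaction. The profile is built in time $N^{O(1)}$ and has
$m=k$ and $d=N$, which gives the claimed running time.
\end{proof}

\section{A Matching Converse}

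One may ask whether the lower bound of Theorem~\ref{thm:main} could rest on an
assumption weaker than the hardness of \maxsat. We show that it cannot, by using
the same splitting in the opposite direction. Translations of ballots into
Boolean constraints were used earlier in~\cite{mp20} and
in~\cite[Theorem~4]{almp}. Here we must also avoid increasing the number of
outcomes.

\begin{theorem}\label{thm:converse}
Suppose that, for some $\epsilon\in(0,1)$, \maxsat\ with clauses of arbitrary
width can be solved in time $2^{(1-\epsilon)\nu}\cdot|\phi|^{O(1)}$. Then there
is an $\epsilon'>0$ such that \cms\ can be solved in time
$d^{(1-\epsilon')m}\cdot|P|^{O(1)}$.
\end{theorem}

\begin{proof}
Assume first that every $|D_j|$ is a power of two, possibly $1$, and encode the
alternatives of $I_j$ by $\log_2|D_j|$ Boolean variables. Fix a voter and an
issue $I_j$, and consider the distinct pairs $(p,a)$ such that she has a
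statement $\{p:A\}$ for $I_j$ with $a\in A$. For each pair, the condition ``$r$
agrees with $p$ and $r_j=a$'' is a conjunction of literals. Exactly one of these
conjunctions is true if she is satisfied with $I_j$, and none is true otherwise.
Collect them, with multiplicity, over all voters and issues. The total
dissatisfaction is then $nm$ minus the number of true conjunctions.

Replace each conjunction $\ell_1\wedge\dots\wedge\ell_w$ by the $w$ clauses
\[
\ell_1,\qquad \bar\ell_1\vee\ell_2,\qquad\dots,\qquad
\bar\ell_1\vee\dots\vee\bar\ell_{w-1}\vee\ell_w .
\]
The $h$-th clause is false exactly when $\ell_h$ is the first false literal of
the conjunction. So the number of false clauses equals the number of false
conjunctions, and optimal assignments are optimal outcomes. The formula has size
$|P|^{O(1)}$ and $2^\nu=\prod_j|D_j|$. By trying every target $t$, we find an
optimal outcome in time $\prod_j|D_j|^{1-\epsilon}\cdot|P|^{O(1)}$.

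For general domains, partition each $D_j$ into parts whose sizes are the
distinct powers of two that sum to $|D_j|$. For every choice of one part per
issue, discard the pairs $(p,a)$ that use an alternative outside the chosen
parts, and run the procedure above. The best outcome found is optimal, and we
compare its dissatisfaction with $s$. For a positive integer with binary
expansion $q=\sum_{b\in B}2^b$, let $g(q):=\sum_{b\in B}2^{(1-\epsilon)b}$.
Summing over all choices of parts, the total time is
$\prod_j g(|D_j|)\cdot|P|^{O(1)}$.

For $q\ge2$ we have $g(q)<q$, because $B$ contains some $b\ge1$. Summing a
geometric series also gives $g(q)\le q^{1-\epsilon}/(1-2^{\epsilon-1})$. The
numbers $\log_q g(q)$, for $q\ge2$, are therefore all below $1$ and have limit
superior at most $1-\epsilon$. Hence they are all at most $1-\epsilon'$ for some
$\epsilon'\in(0,1)$. Together with $g(1)=1$, this yields
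$\prod_j g(|D_j|)\le d^{(1-\epsilon')m}$.
\end{proof}

\section{Conclusions and Future Work}

A clause can be read as a list of fallback wishes, exactly one of which is
granted when the clause is true. This observation alone proves the main lower
bound of~\cite{almp} and extends it to clauses of unbounded width. By
Theorems~\ref{thm:main} and~\ref{thm:converse}, the exponent of exhaustive
search can be reduced by a constant factor for \cms\ if and only if it can be
for \maxsat, and the question for \cms\ is the same whether or not the issues
are binary. Two directions seem natural: (a) finding a similar characterization
for running times of the form $f(m)\,d^{(1-\epsilon)m}\cdot|P|^{O(1)}$, about
which binary instances say nothing, and (b) examining what fallback ballots
imply for the egalitarian and proportional rules of the framework.

\end{document}
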